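# One Bayes Model Average Accounts for the Loss of Every Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a class of data generators with controlled likelihood ratios and any countable collection of predictors. The collection may include Mallows' averages, stacking, bagging, random forests, boosting, and model selection rules. We construct one prior, free of the data and the sample size, with the following property. For every data generator in the class, the *realized* squared error of each predictor equals that of the Bayes model average plus the squared distance between the two, up to a remainder that is of lower order at nonparametric rates. The predictors are fitted to the whole sample and need not be stable. The identity is uniform over linear combinations of a growing number of them, even when an oracle chooses the weights. So the Bayes model average is asymptotically no worse than any of these combinations on the data at hand, and any combination that does as well is asymptotically equal to it. Averaging is essential: we give a regression problem in which Bayes model selection is worse by a constant factor for every model list and every prior.

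**Keywords:** model averaging, model selection, prediction, realized loss, Bayes, stacking, oracle inequality

## 1. The Loss on the Data at Hand

Suppose a regression function $f$ is drawn from a prior $\Pi$, and let $\hat f_\Pi$ be the Bayes model average (BMA). Then every predictor $u$ satisfies

$$\|f-u\|^2=\|f-\hat f_\Pi\|^2+\|u-\hat f_\Pi\|^2 \tag{1}$$

on average over $f$ and over the data. An analyst, however, faces one $f$ and has one data set. We show that, for a suitable prior, both averages can be dropped asymptotically.

The question comes from Le and Clarke (2022). They close their study of six model averages with two principles: a good average should outperform its components, and a good predictor should be close to a Bayes predictor. They also suggest that matching a strongly data-driven method such as bagging requires a data-dependent prior. Their comparisons concern the limit of a difference of risks, and this limit is zero whenever both predictors are consistent. A more demanding standard is that of Hansen (2007), who divides the realized loss of Mallows' model average by the smallest realized loss over the allowed weights. An asymptotic form of (1) yields both principles at this standard, for all methods at once.

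Here is our result for bounded regression functions and Gaussian noise. Suppose some predictor in a given countable collection has risk at most $n^{-\alpha+o(1)}$ at $f$, where $\alpha<1$. Then the ratio of the two sides of (1) tends to one in probability. The convergence is uniform over those linear combinations $u$ of the first $n^{(1-\alpha)/4}$ predictors whose loss is not polynomially smaller than $n^{-\alpha}$. One prior serves every $f$ and every $\alpha$.

Three kinds of earlier results are relevant. The first are oracle inequalities for aggregation. These treat fixed functions or predictors fitted to part of the sample (Yang, 2001; Høgsgaard et al., 2026), or use the whole sample for projection and affine estimators (Leung and Barron, 2006; Bellec, 2018; Peng, 2026).

The second kind says that Bayes predictors suffice. In complete class theory (Wald, 1950) the prior changes with $n$. Gao and Zhou (2016) obtain optimal rates on smoothness classes from a fixed prior. The closest result is due to Ryabko (2018): on a finite alphabet, one discrete prior matches the expected *cumulative* logarithmic loss of any predictor to within $O(\log n)$. Cumulative guarantees allow a BMA to predict poorly for long stretches, which van Erven et al. (2012) call the catch-up phenomenon. A cumulative analog of (1), for an online strategy that is not a BMA, is due to Vovk (2008). We know of no earlier form of (1) for arbitrary predictors at a fixed data generator and a single sample size.

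The third kind shows that averaging strictly improves on selection from the same list; see Chen et al. (2023) and Cui and Yang (2026) for linear models. Donoho (2002) found that selection by minimum complexity can double the Bayes risk. Our comparison allows the selector to use any list and any prior.

In Sec. 2 we construct the prior and prove the identity. In Sec. 3 we apply it to other model averages, and in Sec. 4 we show that selection cannot replace averaging. Sec. 5 discusses the limits of the results. The main technical estimate is proved in Appendix A.

## 2. The Bayes Model Average Predictor

Let $\mu$ be a probability measure on a space $\mathcal Z$, with $L^2(\mu)$ separable. Let $\mathcal P$ be any nonempty set of $\mu$-densities such that

$$1/b\le p\le b\quad\text{for all }p\in\mathcal P, \tag{2}$$

where the function $b\ge1$ has finite moments of all orders under $\mu$. The data $\mathcal D=(Z_1,\dots,Z_n)$ are IID from some $p\in\mathcal P$. The target is $f=Tp$, where $T$ is a linear map of norm at most one from $L^2(\mu)$ to a separable Hilbert space $\mathcal H$. We write $\|\cdot\|$ for both norms, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$.

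The main example is *Gaussian regression*. Here $Y=f(X)+\epsilon$, the covariate $X$ has an arbitrary known distribution $P_X$, the noise $\epsilon\sim N(0,1)$ is independent of $X$, and $f$ lies in any class $\mathcal F$ of measurable functions bounded by a constant $F$. Take

$$\mu=P_X\otimes N(0,1),\qquad p_f(x,y)=e^{yf(x)-f(x)^2/2},\qquad b=e^{F|y|+F^2/2},$$

with $\mathcal H=L^2(P_X)$ and $(Tq)(x)=\int y\,q(x,y)\,N(0,1)(dy)$. Then $\|f-u\|^2$ is the excess squared error of $u$ at a new observation. The setting also covers binary regression with probabilities bounded away from zero and one, and density estimation.

Write $q(\mathcal D)=\prod_{l\le n}q(Z_l)$. For a nonzero finite discrete measure $\Pi$ on $\mathcal P$, the predictive density and the BMA are

$$m_\Pi=\frac{\sum_q\Pi(q)\,q(\mathcal D)\,q}{\sum_q\Pi(q)\,q(\mathcal D)},\qquad \hat f_\Pi=Tm_\Pi .$$

Neither changes when $\Pi$ is normalized.

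Let $\hat f_1,\hat f_2,\dots$ be predictors. For each $n$, each of them is an arbitrary measurable $\mathcal H$-valued function of $\mathcal D$ and, if desired, of independent randomization. Let $\mathcal S_{n,J}$ be the linear span of the first $J$ of them.

We begin from any model list $q_1,q_2,\dots\in\mathcal P$ and set

$$\Pi_0=\sum_{a\ge1}\frac{\delta_{q_a}}{4a^2},\qquad k_n(p)=\Big\lceil 1+\min_a\{\log a+nH^2(p,q_a)\}\Big\rceil\le3n .$$

Thus $k_n(p)/n$ is an index of resolvability in the sense of Barron and Cover (1991), and $k_n(p)$ acts as an effective dimension. We measure the failure of (1) by the random variable

$$\Delta_{n,J}(p,\Pi)=\sup_{u\in\mathcal S_{n,J}}\frac{|\langle f-\hat f_\Pi,\;u-\hat f_\Pi\rangle|}{\|u-\hat f_\Pi\|+\sqrt{k_n(p)/n}} .$$

The prior is built by repair: whenever $\Delta_{n,J}(p,\Pi)$ is too large in mean square, we add a little mass at $p$. Repairing violated constraints one at a time is familiar from multicalibration (Hébert-Johnson et al., 2018). Here a repair at one sample size may undo repairs at others, and the difficulty is to show that the total mass remains finite.

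We need some notation for the size and number of the repairs. Let $B=B_n$ be the least even positive integer with $\int_{b>B/2}b^2d\mu\le n^{-20}$. Markov's inequality gives $B=n^{o(1)}$. We write $x\lesssim y$ if $x\le n^{o(1)}y$, where the factor depends only on $n$ and the distribution of $b$. We take $n\ge n_0$, with $n_0\ge e^{10}$ sufficiently large depending only on that distribution. For $1\le k\le3n$ put

$$K=10B^2k+\log^2n,\qquad \tau=e^{-K},\qquad N=\big\lceil n^{-5}e^{K-\log^2K}\big\rceil,\qquad w=N\tau. \tag{3}$$

Then

$$n^{-5}e^{-\log^2K}\le w\le2n^{-5}e^{-\log^2K}. \tag{4}$$

Call a discrete measure *tame* if its mass is at most one and, for every $t\ge100$, its atoms of weight below $e^{-t}$ have total mass at most $e^{-\log^2t}$.

Our first result concerns a run of $N$ repairs. It says that the changing BMA is close, on average over the run, to the Bayes predictor for the models added in that run, whatever else is added in between.

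**Proposition 1.** *Let $n\ge n_0$ and let $p_1,\dots,p_N\in\mathcal P$ satisfy $k_n(p_i)=k$. Let $\Pi_0\le\Pi_1\le\dots\le\Pi_N\le\Pi_*$, where $\Pi_*$ is tame and $\Pi_{i+1}\ge\Pi_i+\tau\delta_{p_i}$ for $1\le i<N$. Draw $I$ uniformly from $\{1,\dots,N\}$ and then draw $\mathcal D$ from $p_I$. Put $m_i=m_{\Pi_i}$ and $m=E(p_I\mid\mathcal D)$, and let $\Gamma$ be the covariance operator of $p_I$ given $\mathcal D$. Then:*

*(i) $P(\|p_I-m\|>4\rho)\le n^{-2}$ for a number $\rho\lesssim\sqrt{k/n}$;*

*(ii) $E\|\Gamma\|_{HS}\lesssim k^{3/4}/n$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm;*

*(iii) $E\|m-m_I\|^2\lesssim k^{7/8}/n$.*

**Remark:** The total posterior variance may be of order $k/n$. Clause (ii) says that no single direction carries that much. Related statements are known as overlap concentration and are usually obtained by averaging over a perturbation of the model; see Barbier (2021). Here no perturbation is used.

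The proof is in Appendix A. We can now establish the main result.

**Theorem 1.** *Assume (2). There is a discrete prior $\Pi$ on $\mathcal P$ with the following property. For every $p\in\mathcal P$ and all $1\le J\le n$, with $k=k_n(p)$ and $\Delta=\Delta_{n,J}(p,\Pi)$,*

$$\Big|\,\|f-u\|^2-\|f-\hat f_\Pi\|^2-\|u-\hat f_\Pi\|^2\Big|\le2\Delta\Big(\|u-\hat f_\Pi\|+\sqrt{k/n}\Big)\quad\text{for all }u\in\mathcal S_{n,J}, \tag{5}$$

*and*

$$E_p\Delta^2\le\lambda_n\,\frac kn\,\big(k^{-1/8}+J^{1/2}k^{-1/4}\big). \tag{6}$$

*The sequence $\lambda_n=n^{o(1)}$ depends only on the distribution of $b$.*

**Remarks:** First, no compactness, convexity, or smoothness is assumed of $\mathcal P$. Second, the predictors must be restricted in some way, since for each $f$ the constant predictor $f$ is perfect. Countability allows every predictor that can be specified by a finite program. Third, the effective dimension must grow for (1) to hold. In a one-parameter linear model, $u=f$ can lie in $\mathcal S_{n,1}$, and the left side of (5) is then $2\|f-\hat f_\Pi\|^2$.

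**Proof.** Expanding the square gives (5) for any prior, so only (6) needs proof. Since $\Delta\le\|b\|$, we can choose $\lambda_n$ to make (6) automatic for $n<n_0$. For $n\ge n_0$, the value of $\lambda_n$ is specified after (7).

Enumerate the triples $(n,J,k)$ with $n\ge n_0$, $J\le n$, and $k\le3n$. Say that a measure *violates* a triple if (6) fails for that measure and some $p$ with $k_n(p)=k$. Start from $\Pi_0$. At each stage, take the first violated triple, choose such a $p$, and add $\tau\delta_p$, with $\tau$ as in (3). Stop if no triple is violated.

*The measure is tame as long as no triple has been repaired more than its quota of $N$ times.* The mass of $\Pi_0$ is below $1/2$. By (4), the added mass is at most $\sum_{n\ge n_0}3n^2\cdot2n^{-5}\le1/2$. An atom lighter than $e^{-t}$ can have received mass only from entries of $\Pi_0$ with $a>e^{t/2}/2$ and from triples with $K>t$. For $t\ge100$ these contribute at most $e^{-t/2}+\frac12e^{-\log^2t}\le e^{-\log^2t}$.

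*No triple reaches its quota.* Otherwise, consider the first stage at which some triple $(n,J,k)$ does so, and let $\Pi_*$ be the tame measure just after that stage. Let $p_i$ be the model added in the $i$-th repair of this triple, and let $\Pi_i$ be the measure just before that repair. Proposition 1 applies.

Put $e=T(p_I-m)$ and $d=T(m-m_I)$. Let $\mathsf P$ be the orthogonal projection onto the span of $\mathcal S_{n,J}$ and $Tm$. For $u\in\mathcal S_{n,J}$,

$$\langle e+d,\,u-Tm_I\rangle=\langle \mathsf Pe,\,u-Tm\rangle+\langle e,d\rangle+\langle d,\,u-Tm_I\rangle .$$

The absolute value of this is at most $(\|\mathsf Pe\|+\|d\|)\|u-Tm_I\|+2\|e\|\|d\|$. Hence

$$\Delta_{n,J}(p_I,\Pi_I)\le\|\mathsf Pe\|+\|d\|+2\|e\|\,\|d\|\sqrt{n/k}.$$

Given the data and the randomization, $\mathsf P$ is fixed, and the conditional mean of $\|\mathsf Pe\|^2$ is

$$\operatorname{tr}(\mathsf PT\Gamma T^*)\le\sqrt{J+1}\,\|\Gamma\|_{HS}.$$

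Both $e$ and $d$ are bounded in norm by $\|b\|$, so clause (i) gives $(n/k)E\|e\|^2\|d\|^2\lesssim E\|d\|^2+1/n$. Clauses (ii) and (iii) now yield

$$\frac1N\sum_{i=1}^NE_{p_i}\Delta_{n,J}(p_i,\Pi_i)^2\lesssim\frac{k^{7/8}+J^{1/2}k^{3/4}}n. \tag{7}$$

The factor implicit in (7) is valid for all sequences satisfying the hypotheses of Proposition 1, so it does not depend on the threshold used to define violations. Take $\lambda_n$ to be this factor. Every term in the average on the left came from a violation and therefore exceeds the bound in (7), a contradiction.

*The limit violates no triple.* The measures increase to a limit $\Pi$ of mass at most one. If the process stops, we are done. Otherwise, for every data set the BMAs converge in $\mathcal H$ to $\hat f_\Pi$. As a supremum of continuous functions of the BMA, $\Delta$ is lower semicontinuous. By Fatou's lemma, a triple violated by $\Pi$ would be violated at all late stages. All late repairs would then go to that triple or to the finitely many before it, which contradicts the quotas. Normalizing $\Pi$ completes the proof. ■

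## 3. Mallows' Averaging, Stacking, Bagging, Forests, and Boosting

We now specialize to Gaussian regression and write $R_n(f,\hat f)=E_f\|f-\hat f\|^2$. The methods in the title need no separate treatment, because each of them, with any specified tuning rule, can be placed in the collection. We first choose the starting list so that $k_n$ is controlled by the performance of the predictors themselves. The argument is the Fano bound as used by Yang and Barron (1999).

**Lemma 1.** *There is a starting list such that, for all $f\in\mathcal F$ and $j\le n$,*

$$k_n(p_f)\le C\Big(1+\log n+\sum_{t=0}^{n-1}\min\{R_t(f,\hat f_j),4F^2\}\Big),$$

*where $C$ is an absolute constant.*

**Proof.** At sample size $t$, clip $\hat f_j$ to $[-F,F]$ and average over its randomization. Call the result $\bar f_t$. The Kullback–Leibler divergence from the law of $\mathcal D$ under $f$ to the density $\prod_{t<n}p_{\bar f_t}(Z_{t+1})$ is at most half the sum in the statement. For an integer $\ell\ge1$, let $\mathcal F_{j,n,\ell}$ be the set of $f\in\mathcal F$ for which this divergence is at most $\ell$.

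Suppose this set contained $\lceil e^{2\ell+2}\rceil$ functions with pairwise values $nH^2>4\ell+8$. By the Hellinger affinity bound, maximum likelihood would identify a uniformly chosen one with error probability at most $e^{2\ell+2}e^{-2\ell-4}<1/2$. By Fano's inequality, the mutual information would be at least $\ell+1-\log2>\ell$. But mutual information is at most the average divergence to any fixed density, and hence at most $\ell$.

So $\mathcal F_{j,n,\ell}$ is covered by at most $e^{2\ell+2}$ balls $\{nH^2\le4\ell+8\}$ centered in the set. List all the centers in increasing order of $v=\ell+\lceil\log n\rceil$, padding with any member of $\mathcal P$ if necessary. A center with value $v$ has position at most $ve^{4v+2}$. Taking the least $\ell$ with $f\in\mathcal F_{j,n,\ell}$ gives the bound. ■

Let $\Pi$ be the prior of Theorem 1 for this list. Take any nonempty set of weight vectors $\Omega_n\subset\mathbb R^{J_n}$ and put

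$$u_\omega=\sum_{j\le J_n}\omega_j\hat f_j,\qquad \xi_n=\inf_{\omega\in\Omega_n}\|f-u_\omega\|^2 .$$

The coordinate vectors correspond to selection, the simplex to Mallows' averaging, and all of $\mathbb R^{J_n}$ to unconstrained stacking. The oracle in $\xi_n$ sees both $f$ and the data.

**Corollary 1.** *Let $0\le\alpha<1$ and $J_n\le n^{(1-\alpha)/4}$. Suppose $R_n(f,\hat f_j)\le n^{-\alpha+o(1)}$ for some $j$. Then*

$$\|f-\hat f_\Pi\|^2+\tfrac12\|u-\hat f_\Pi\|^2\le\|f-u\|^2+W_n\quad\text{for all }u\in\mathcal S_{n,J_n}, \tag{8}$$

*where $W_n\ge0$ and $E_fW_n\le n^{-\alpha-(1-\alpha)/16+o(1)}$.*

*Suppose also that $n^{\alpha+\gamma}\xi_n\to\infty$ in probability for some $\gamma<(1-\alpha)/16$. Then*

$$\sup_{\omega\in\Omega_n}\left|\frac{\|f-\hat f_\Pi\|^2+\|u_\omega-\hat f_\Pi\|^2}{\|f-u_\omega\|^2}-1\right|\overset P\longrightarrow0, \tag{9}$$

*and the following hold.*

*(i) The BMA is no worse than the oracle: $\|f-\hat f_\Pi\|^2\le(1+o_P(1))\,\xi_n$.*

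*(ii) If $\hat\omega\in\Omega_n$ satisfies $\|f-u_{\hat\omega}\|^2\le(1+o_P(1))\|f-\hat f_\Pi\|^2$, then $\|u_{\hat\omega}-\hat f_\Pi\|=o_P(\|f-u_{\hat\omega}\|)$.*

*(iii) If $\hat\omega$ minimizes $\|u_\omega-\hat f_\Pi\|$ over $\Omega_n$, then $\|f-u_{\hat\omega}\|^2/\xi_n\to1$ in probability.*

**Remark:** Clauses (i) and (ii) are the two principles of Le and Clarke (2022), and they hold with a prior that does not depend on the data. Clause (iii) is optimality in the sense of Hansen (2007), for arbitrary components fitted to the whole sample. It holds because (9) makes differences of realized losses observable to first order.

**Proof.** Lemma 1 gives $k=k_n(p_f)\le n^{1-\alpha+o(1)}$. So (6) gives $E\Delta^2\le n^{-\alpha-(1-\alpha)/8+o(1)}$. Set $W_n=2\Delta^2+2\Delta\sqrt{k/n}$, whose mean obeys the stated bound. Then (8) follows from (5) and $2\Delta x\le2\Delta^2+x^2/2$.

Under the further assumption, $\eta_n=W_n/\xi_n\to0$ in probability. By (8), $\|u-\hat f_\Pi\|^2\le2\|f-u\|^2+2W_n$. Substituting this into (5) bounds the supremum in (9) by $2\sqrt{\eta_n(1+\eta_n)}+\eta_n$. The three clauses follow directly from (9). ■

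The comparison of risks is a special case.

**Corollary 2.** *Let $\mathcal F'\subset\mathcal F$, and suppose $\sup_{f\in\mathcal F'}R_n(f,\hat f_j)=n^{-\alpha+o(1)}$ with $0\le\alpha<1$. Then*

$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathcal F'}R_n(f,\hat f_\Pi)}{\sup_{f\in\mathcal F'}R_n(f,\hat f_j)}\le1 .$$

**Proof.** Take expectations in (8) with $u=\hat f_j$ and $J_n=j$. The bound on $E_fW_n$ is uniform over $\mathcal F'$, because the bound on $k_n$ is. ■

## 4. Bayes Model Selection

The prior in Theorem 1 was designed for averaging, so a fair comparison must let selection have its own list and prior. Given functions $g_1,g_2,\dots\in\mathcal F$ and positive weights with $\sum_a\pi_a\le1$, let $\check f_n$ be the first $g_a$ that maximizes $\pi_a\,p_{g_a}(\mathcal D)$. This is the posterior mode, or equivalently the two-part minimum description length estimator.

Fix $\alpha\in(0,1)$. Let $X$ take values in $\mathbb N$, with $P_l=P(X=l)$ proportional to $l^{-1/(1-\alpha)}$. Let $\mathcal F$ consist of all functions $\mathbb N\to[-1,1]$, and let $\nu$ be the law of a sequence of independent uniform signs.

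**Theorem 2.** *In this Gaussian regression problem there are a prior $\Pi$ and a constant $c_\alpha>0$ such that, for every list $(g_a)$ and all weights $(\pi_a)$,*

$$\limsup_{n\to\infty}\frac{R_n(f,\check f_n)}{R_n(f,\hat f_\Pi)}\ge1+c_\alpha\qquad\text{for }\nu\text{-almost every }f .$$

**Remark:** The class $\mathcal F$ is convex, so the selector may put averages on its list. The obstacle is that a good posterior mode has a short description, while an accurate approximation to the optimal predictor does not.

**Proof.** Put $d=n^{1-\alpha}$. Constants in this proof depend only on $\alpha$. Let $n_l$ be the number of observations with $X=l$, and let $S_l$ be the sum of their responses. Under $\nu$, the values $f(l)$ are independent given the data, with means $\tilde f_n(l)=\tanh S_l$. By symmetry, the risk $r_n$ of $\tilde f_n$ is the same at every sign sequence.

Since $(1-\tanh x)^2\le2e^{-x}$, we have

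$$(1-P_l)^n\le E_f\big(f(l)-\tilde f_n(l)\big)^2\le2Ee^{-n_l/2}\le2e^{-nP_l/3}.$$

Splitting the sums at $l=d$ gives

$$r_n\asymp\frac dn=n^{-\alpha},\qquad\sum_lP_l^2\,E_f\big(f(l)-\tilde f_n(l)\big)^2=O\Big(\frac d{n^2}\Big),\qquad\sum_lP(n_l>0)=O(d). \tag{10}$$

Put $\tilde f$ in the collection of predictors. Corollary 2 gives a prior with $R_n(f,\hat f_\Pi)\le(1+o(1))r_n$ for every sign sequence $f$. It remains to compare $\check f_n$ with $r_n$.

Fix $n_*$, and consider the sign sequences $f$ for which $R_t(f,\check f_t)\le2r_t$ for all $t\ge n_*$. The estimates below are uniform over these $f$.

First we bound the description length. Define

$$\Lambda_n=\min_a\Big\{\log\frac1{\pi_a}+\log\frac{p_f(\mathcal D)}{p_{g_a}(\mathcal D)}\Big\}.$$

Then $\Lambda_{n+1}\le\Lambda_n+\log(p_f/p_{\check f_n})(Z_{n+1})$, so $E\Lambda_n\le\Lambda_0+\frac12\sum_{t<n}R_t(f,\check f_t)$. Let $\check\pi_n$ be the weight of the selected model. Maximizing the likelihood separately at each $l$ shows that

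$$\log\frac1{\check\pi_n}\le\Lambda_n+\sum_{l:\,n_l>0}\frac{(S_l-n_lf(l))^2}{2n_l}.$$

By (10), $E\log(1/\check\pi_n)\le C_1d$ for all large $n$. So, with probability at least $3/4$, $\check f_n$ is one of the at most $e^{4C_1d}$ functions whose weight is at least $e^{-4C_1d}$.

Next we show that all these functions are far from $\tilde f_n$. Let $\mathcal L=\{l\in[d,2d]:n_l=1\}$. Its size has mean of order $d$. Replacing one covariate changes the size by at most two, and changes it with probability $O(d/n)$. The Efron–Stein inequality therefore bounds the variance by $O(d)$, and $|\mathcal L|\ge c_1d$ with probability tending to one.

Given the covariates, the values $\tilde f_n(l)$ for $l\in\mathcal L$ are independent, with the atomless laws of $\tanh(\pm1+\epsilon)$. Let $\varphi(\delta)$ be the largest mass that either law gives to an interval of length $2\delta$. Then $\varphi(\delta)\to0$ as $\delta\to0$. For a fixed $g$, the probability that $|\tilde f_n(l)-g(l)|\le\delta$ for at least half of the $l\in\mathcal L$ is at most $(4\varphi(\delta))^{|\mathcal L|/2}$. Choose $\delta$ so that this is at most $e^{-5C_1d}$ whenever $|\mathcal L|\ge c_1d$.

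A union bound shows that, for large $n$, with probability at least $1/2$,

$$\|\check f_n-\tilde f_n\|^2\ge\tfrac12c_1d\,\delta^2P_{\lfloor2d\rfloor}.$$

The right side is of order $d/n$. Hence there is a constant $c_\alpha\in(0,1]$ such that

$$E_f\|\check f_n-\tilde f_n\|^2\ge2c_\alpha r_n\quad\text{for all large }n. \tag{11}$$

Finally, let $\mathcal B$ be the set of sign sequences with $R_t(f,\check f_t)\le(1+c_\alpha)r_t$ for all $t\ge n_*$. When $f\sim\nu$, conditional independence and (10) give

$$E\langle f-\tilde f_n,\ \check f_n-\tilde f_n\rangle^2=O(d/n^2).$$

Expand $\|f-\check f_n\|^2$ around $\tilde f_n$, integrate over $\mathcal B$, and use (11). This yields

$$c_\alpha r_n\,\nu(\mathcal B)\ge\int_{\mathcal B}\{R_n(f,\check f_n)-r_n\}\,d\nu\ge2c_\alpha r_n\,\nu(\mathcal B)-O(\sqrt d/n).$$

Since $r_n\asymp d/n$ and $d\to\infty$, we get $\nu(\mathcal B)=0$. Taking the union over $n_*$ proves the theorem. ■

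## 5. Concluding Remarks

In nonparametric problems, one BMA can serve as the reference for a whole collection of methods. To first order, what another method loses on the observed data is its squared distance from this BMA. No list and prior give the posterior mode the same standing.

Le and Clarke (2022) single out the choice of the model list as the main unresolved issue. The construction suggests a principle for it: add a model wherever the error of the current average is correlated with the correction proposed by some competing predictor. Theorem 1 shows that this process needs only a finite amount of prior mass.

The results have limits. The prior is shown to exist, but we give no efficient way to compute it, and in regression it depends on the design distribution. The data generator must lie in $\mathcal P$, although $\mathcal P$ may contain every density satisfying (2). The remainder is not negligible at the parametric rate $1/n$. We do not claim that the exponents in (6) or the constant in Theorem 2 are sharp.

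## Appendix A. Supporting Results for Sec. 2

This Appendix proves Proposition 1. We keep its notation and set

$$\zeta=n^{-10},\qquad M=Ke^{\sqrt{40\log n}},\qquad L=\log\frac1{w\zeta^3},\qquad\rho^2=\frac{48BM}n .$$

Then $M\lesssim k$, $L\lesssim1$, and $1/n\le\rho^2\lesssim k/n$. Also $N\le e^M$ and $e^{-M}\le\min(\tau,\zeta)$.

Call an atom of $\Pi_*$ *heavy* if its weight is at least $e^{-M}$, and *light* otherwise. There are at most $e^M$ heavy atoms. Since $\log^2M\ge\log^2K+40\log n$, tameness and (4) show that the light atoms have total mass at most $w\zeta^3$.

### A.1 Reduction to bounded densities

Let $\mathcal Z_n=\{b\le B/2\}$. Condition $\mu$ and every model on $\mathcal Z_n$, keeping the labels and weights of all atoms. On $\mathcal Z_n$, each density changes by a factor $1+O(n^{-20})$. So the new densities take values in $[1/B,B]$, and for each $i$ there is an index $a$ with

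$$\log a\le k,\qquad nH^2(p_i,q_a)\le2k. \tag{12}$$

The law of $(I,\mathcal D)$ changes by $O(n^{-19})$ in total variation. For data in $\mathcal Z_n^n$, all posterior weights change by factors $1+O(n^{-19})$. The discarded part of each density has norm at most $n^{-10}$. Hence $\|p_I-m\|$, $\|m-m_I\|$, and $\|\Gamma\|_{HS}$ change by $O(n^{-10})$. These quantities are bounded by a constant in both models.

It therefore suffices to prove (ii) and (iii) in the conditioned model, together with

$$P(\|p_I-m\|>3\rho)\le2n^{-5}. \tag{13}$$

We work in that model from now on. There $\|p-q\|\le B$ and $\|p-q\|^2\le4BH^2(p,q)$. In particular,

$$E_p\prod_{l\le t}\sqrt{q(Z_l)/p(Z_l)}\le\exp\{-t\|p-q\|^2/(8B)\}. \tag{14}$$

### A.2 Concentration of the posteriors

Put

$$V=\frac1N\sum_ip_i(\mathcal D),\qquad Q_i=\sum_q\Pi_i(q)q(\mathcal D),\qquad Q_*=\sum_q\Pi_*(q)q(\mathcal D).$$

Thus $V$ is the density of $\mathcal D$. Let $h=\lfloor n/2\rfloor$, and let $c$ be the first of $p_1,\dots,p_N$ that maximizes the likelihood of $Z_1,\dots,Z_h$. Call the pair $(i,\mathcal D)$ *good* if

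$$\|p_i-c\|\le\rho,\qquad \frac{w\zeta V}2\le Q_i\le Q_*\le\frac V\zeta,\qquad\sum_{q:\,\|q-c\|>2\rho}\Pi_*(q)q(\mathcal D)\le3\zeta Q_i. \tag{15}$$

The next lemma adapts the prior mass and testing argument of Ghosal et al. (2000).

**Lemma 2.** *We have $P(\|p_I-c\|>\rho)\le\zeta$, and $(I,\mathcal D)$ is good with probability at least $1-6\zeta$.*

**Proof.** We list six events, each of which fails with probability at most $\zeta$.

1. $\|p_I-c\|\le\rho$. By (14) and $h\ge n/3$, this fails with probability at most $Ne^{-2M}$.

2. $Q_I\ge\tau p_I(\mathcal D)$. With $a$ as in (12), we have $Q_i\ge e^{-2k}q_a(\mathcal D)/4$ and
$$E_{p_i}\frac{p_i(\mathcal D)}{q_a(\mathcal D)}\le\big(1+4B^2H^2(p_i,q_a)\big)^n\le e^{8B^2k}.$$
So the failure probability is at most $4e^{8B^2k+2k-K}\le\zeta$.

3. $N^{-1}\sum_{l\le I}p_l(\mathcal D)\ge\zeta V$. The left side divided by $V$ is the conditional distribution function of $I$ given $\mathcal D$, evaluated at $I$.

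4. $Q_*\le V/\zeta$. This follows from $E(Q_*/V)\le1$.

5. The light atoms contribute at most $w\zeta^2V$ to $Q_*$. This follows in the same way, since their mass is at most $w\zeta^3$.

6. The heavy atoms with $\|q-p_I\|>\rho$ contribute at most $\zeta\tau p_I(\mathcal D)$ to $Q_*$. Divide their contribution by $p_I(\mathcal D)$ and take the square root. By subadditivity and (14), the result has mean at most $e^{M-6M}$. So the failure probability is at most $e^{-5M}/\sqrt{\zeta\tau}\le\zeta$.

By hypothesis, $Q_i\ge\tau\sum_{l<i}p_l(\mathcal D)$. Together with events 2 and 3, this gives $2Q_I\ge w\zeta V$. The contributions in events 5 and 6 are then at most $2\zeta Q_I$ and $\zeta Q_I$. With events 1 and 4, this proves (15). ■

Except with probability $\sqrt\zeta$, we have $P(\|p_I-c\|>\rho\mid\mathcal D)\le\sqrt\zeta$, and then $\|m-c\|\le\rho+B\sqrt\zeta\le2\rho$. This proves (13), and hence clause (i). Lemma 2 also gives

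$$E\|p_I-c\|^4\le\rho^4+B^4\zeta\lesssim(k/n)^2. \tag{16}$$

### A.3 Replacing one observation

Let $Z_{n+1}$ be one more observation from $p_I$, and put $s=n+1-h$. A superscript $+$ denotes a quantity computed from $\mathcal D^+=(\mathcal D,Z_{n+1})$. The next lemma is a Cramér–Rao calculation. It says that the mean of a symmetric statistic barely changes if one observation is drawn from $c$ instead of $p_I$.

**Lemma 3.** *Let $\psi(I,\mathcal D^+)$ be bounded and symmetric in $Z_{h+1},\dots,Z_{n+1}$. Then*

$$\Big|E\int(p_I-c)(z)\,\psi(I,\mathcal D,z)\,d\mu(z)\Big|\lesssim\frac{\sqrt k}n\,(E\psi^2)^{1/2}.$$

**Proof.** The expectation on the left equals $E[\psi\cdot(1-c/p_I)(Z_{n+1})]$. By symmetry, this is $E[\psi S]$ with $S=s^{-1}\sum_{l=h+1}^{n+1}(1-c/p_I)(Z_l)$. Given $I$ and $Z_1,\dots,Z_h$, the summands are independent and centered, with variance at most $B\|p_I-c\|^2$. So $ES^2\lesssim k/n^2$ by (16). Apply the Cauchy–Schwarz inequality. ■

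**Proof of clause (ii).** Take $\psi=\|p_I-m^+\|^2$, where $m^+=E(p_I\mid\mathcal D^+)$. Jensen's inequality and (16) give

$$E\psi^2\le16E\|p_I-c\|^4\lesssim(k/n)^2.$$

On the one hand,

$$E\int p_I\,\psi\,d\mu=E\|p_I-m^+\|^2\le E\|p_I-m\|^2 .$$

On the other hand, for fixed $z$, both $c(z)$ and $m^+(\mathcal D,z)$ are functions of $\mathcal D$. Therefore

$$E\int c\,\psi\,d\mu=E\|p_I-m\|^2+E\int c(z)\,\|m^+(\mathcal D,z)-m\|^2\,d\mu(z).$$

By Bayes' rule, the function $m^+(\mathcal D,z)-m$ equals $\Gamma(z,\cdot)/m(z)$, where $\Gamma(z,z')=\operatorname{Cov}(p_I(z),p_I(z')\mid\mathcal D)$ is the kernel of $\Gamma$. So the last integral is at least $B^{-3}\|\Gamma\|_{HS}^2$. Lemma 3 gives $E\|\Gamma\|^2_{HS}\lesssim k^{3/2}/n^2$, which implies (ii). ■

### A.4 Comparing the two predictive densities

**Proof of clause (iii).** Put $g=m/m_I$. Since $g-1-\log g\ge0$,

$$\frac{\|m-m_I\|^2}{4B}\le\int m\log g\,d\mu\le\int(m-c)\log g\,d\mu+\int c\,g\,d\mu-1 .$$

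Let $G(v)=\log v-c/v$. Because $E\langle p_I-m,\log m\rangle=0$, the expectation of the right side equals $A_1+A_2+A_3$, where

$$A_1=E\int(p_I-c)\log g\,d\mu,\qquad A_2=E\int p_I\Big(\frac c{m_I}-1\Big)d\mu,\qquad A_3=E\langle p_I-m,\,G(m_I)\rangle .$$

*The first term.* Take $\psi=\log(V^+/Q_I^+)=\log(V/Q_I)+\log g(Z_{n+1})$, which is symmetric in the observations. Since $\int(p_I-c)\,d\mu=0$, the expectation in Lemma 3 is exactly $A_1$. On the good event, $|\psi|\le L+2\log B$. In every case, $|\psi|\le2(n+1)\log B+\log4$. Hence $E\psi^2\lesssim1$ and $A_1\lesssim\sqrt k/n$.

*The second term.* Let $\pi_I^+(q)=\Pi_I(q)q(\mathcal D^+)/Q_I^+$. The leave-one-out identity of Gelfand et al. (1992), which is immediate from Bayes' rule, reads

$$\frac1{m_I(Z_{n+1})}=\sum_q\frac{\pi^+_I(q)}{q(Z_{n+1})}.$$

The weights $\pi_I^+$ are symmetric in the observations, so

$$A_2=E\sum_q\pi_I^+(q)\,U_q,\qquad U_q=\frac1s\sum_{l=h+1}^{n+1}\Big(\frac cq-1\Big)(Z_l)\le B^2 .$$

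Suppose for a moment that the data come from $q$. Given $Z_1,\dots,Z_h$, the summands of $U_q$ are independent, centered, bounded by $B^2$, and of variance at most $B\|q-c\|^2$. Put

$$t=\sqrt{8B\rho^2L/s}+B^2L/s\lesssim\sqrt k/n .$$

By Bernstein's inequality, the event $\mathcal E_q=\{\|q-c\|\le2\rho,\ U_q>t\}$ has probability at most $e^{-L}=w\zeta^3$ under $q$.

Consequently $\sum_q\Pi_*(q)q(\mathcal D^+)1_{\mathcal E_q}$ has $\mu^{n+1}$-integral at most $w\zeta^3$. The actual density of $\mathcal D^+$ is $V^+$, so this sum is at most $w\zeta^2V^+$ except with probability $\zeta$.

On the good event, $Q_I^+\ge w\zeta V^+/(2B^2)$. So, outside an event of probability at most $7\zeta$, the models for which $\mathcal E_q$ occurs have $\pi_I^+$-mass at most $2B^2\zeta$. By (15), the models with $\|q-c\|>2\rho$ then have $\pi_I^+$-mass at most $3B^2\zeta$. All other models have $U_q\le t$. Therefore

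$$A_2\le t+B^2(5B^2+7)\zeta\lesssim\sqrt k/n .$$

*The third term.* This term would vanish if $m_i$ did not depend on $i$. We show that the path $i\mapsto m_i$ is short, however large $N$ is.

Given $\mathcal D$, let $i_0$ be the first index for which $(i_0,\mathcal D)$ is good. If there is none, set $i_0=N$, and the bound (17) below is trivial. Otherwise, for $i\ge i_0$ we have $Q_i\ge Q_{i_0}$, so (15) gives $\|m_i-c\|\le2\rho+3B\zeta\le3\rho$. Moreover,

$$m_{i+1}-m_i=\frac1{Q_{i+1}}\sum_q(\Pi_{i+1}-\Pi_i)(q)\,q(\mathcal D)\,(q-m_i).$$

Split this sum according to whether $\|q-c\|\le2\rho$, and use (15) again. We obtain

$$\sum_{i=i_0}^{N-1}\|m_{i+1}-m_i\|\le5\rho\sum_{i=i_0}^{N-1}\frac{Q_{i+1}-Q_i}{Q_{i+1}}+3B\zeta\le5\rho\log\frac2{w\zeta^2}+3B\zeta\lesssim\sqrt{\frac kn}. \tag{17}$$

We have $I\ge i_0$ on the good event, and $|G|\le2B^2$ always. So replacing $m_I$ by $m_{\max(I,i_0)}$ changes $A_3$ by $O(B^3\zeta)$. Now write

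$$G(m_{\max(I,i_0)})=G(m_{i_0})+\sum_{i=i_0}^{N-1}1\{I>i\}\,\big(G(m_{i+1})-G(m_i)\big).$$

The first term is a function of $\mathcal D$ and contributes zero. For the other terms, $\|G(m_{i+1})-G(m_i)\|\le2B^3\|m_{i+1}-m_i\|$. Also, the Cauchy–Schwarz inequality in each unit direction gives

$$\big\|E[(p_I-m)1\{I>i\}\mid\mathcal D]\big\|\le\|\Gamma\|_{HS}^{1/2}.$$

By (17) and clause (ii),

$$A_3\lesssim\sqrt{k/n}\;E\|\Gamma\|_{HS}^{1/2}+\zeta\lesssim k^{7/8}/n .$$

Adding the three bounds proves clause (iii) and completes the proof of Proposition 1. ■
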